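# Rational Retractions with a Global Inverse on Symmetric Spaces of Compact Type

Claude

*Autonomous unpublished manuscript*

**Abstract** Riemannian conjugate gradient (CG) methods with inverse retraction use one retraction to move forward and the inverse of another to look back. On the rotation group, the Cayley transform can do both: it is rational without real poles, it commutes with all isometries, and it can be inverted after a step of any length. We determine all Riemannian symmetric spaces of compact type that carry a retraction with these three properties. They are the spaces whose unit lattice becomes cubic when the irreducible factors are rescaled, that is, the symmetric R-spaces. The nonexistence statement covers formulae of every degree and does not assume that the inverse is rational. It follows from a topological obstruction to the injectivity of rational maps. Among compact connected semisimple Lie groups, only products of the groups $\mathrm{SO}(n)$ and $\mathrm{Sp}(n)$ qualify. In the cubic case, we compute the exact condition number of the classical inverse retraction, which does not depend on the dimension. On all other spaces of compact type, we construct a rational retraction that commutes with the isometries, although none can be injective.

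**Keywords:** Riemannian optimization, conjugate gradient method, inverse retraction, Cayley transform, symmetric space, real algebraic geometry

## 1 Introduction

We consider the problem

$$\min\ f(x)\ \text{ s.t. }\ x\in\mathcal M, \tag{1}$$

where $f$ is a smooth function on a Riemannian manifold $\mathcal M$. A CG method for (1) must express the previous search direction in the current tangent space, and this is traditionally done by a vector transport [1]. Zhu and Sato [22] showed that one can instead apply an inverse retraction to the previous iterate; see also [19]. Their scheme has a forward and a backward retraction, which need not coincide. In general, the inverse exists only for nearby points, and they verify their main convergence assumption for iterates in a small neighborhood. They leave open the numerical stability of inverse retraction in large problems.

The Cayley retraction on the Stiefel manifold [21] is better behaved. It has the form $Y=(I-\Omega/2)^{-1}(I+\Omega/2)X$ with $\Omega$ skew-symmetric, and its inverse is a rational expression whenever $I+X^\top Y$ is nonsingular [22, Section 5.1]. This holds for every step, because $I+X^\top Y=2X^\top(I-\Omega/2)^{-1}X$ has a positive definite symmetric part. One retraction therefore serves in both directions. It uses only arithmetic operations, respects the symmetries, and puts no restriction on the step length. We ask where else this is possible.

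Closed-form inverse retractions have been obtained one manifold at a time, for example on the Stiefel [9, 10, 11], fixed-rank [2], and symplectic Stiefel [3] manifolds. The closest general results concern groups. Lemire, Popov, and Reichstein [15] classified the complex simple groups that are equivariantly birational to their Lie algebras, and a stable version over fields of characteristic zero was treated in [5]. That theory allows poles and requires a rational inverse. It does not apply to injective maps of higher degree, such as $t\mapsto t+t^3$.

This paper answers the question for symmetric spaces of compact type, with three contributions. First, we prove that a pole-free rational retraction which commutes with all isometries and is injective on each tangent space exists if and only if the unit lattice is cubic, up to a rescaling of the irreducible factors (Theorem 3). By a theorem of Loos [17], this is a characterization of the symmetric R-spaces of compact type. Second, we construct a pole-free rational retraction commuting with all isometries on every space of compact type (Theorem 1). Thus, the two-retraction scheme of [22] can always be built from rational maps, whereas a single globally invertible retraction of this kind is available only in the cubic case. Third, in the cubic case we verify the assumption of [22] for all steps and compute the condition number of the inverse (Proposition 1).

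The retraction that appears in the cubic case is the classical affine chart of a symmetric R-space [16, 17], and we claim no novelty for it. The main new result is the converse. Its proof draws on Kurdyka's treatment of injective real algebraic maps [13, 14] and on the use of permutation modules in [15].

Section 2 fixes notation and recalls standard facts. Retractions are constructed in Section 3, and the classification is proved in Section 4. Section 5 gives consequences for Riemannian CG and for specific manifolds, and Section 6 concludes.

## 2 Notation and preliminaries

### 2.1 Notation

Throughout, $\mathcal M$ is a symmetric space of compact type, i.e., a connected Riemannian symmetric space with compact universal cover. We write $G$ for the identity component of its isometry group, $K$ for the stabilizer of a point $o$, and $K^0$ for the identity component of $K$. In the Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$, we identify $\mathfrak p$ with $T_o\mathcal M$.

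We realize $\mathcal M$ as an orbit in a finite-dimensional orthogonal representation $V$ of $G$. Then $\mathcal M$ and $T\mathcal M$ are nonsingular real algebraic sets. A map on a subset of a real vector space is called *rational* if it is a quotient of polynomials whose denominator has no zero on that subset. A superscript $S$ denotes the fixed set of a group $S$. Homology has coefficients in $\mathbb F_2$.

### 2.2 Preliminaries

A retraction is a smooth map $R:T\mathcal M\to\mathcal M$ with $R_x(0_x)=x$ and $\mathrm DR_x(0_x)=\mathrm{id}$ [1]. The scheme of [22] is

$$x_{k+1}=R^{\rm fw}_{x_k}(\alpha_k\xi_k),\qquad \eta_k=-\alpha_k^{-1}\big(R^{\rm bw}_{x_{k+1}}\big)^{-1}(x_k),\qquad \xi_{k+1}=-\nabla f(x_{k+1})+\beta_ks_k\eta_k, \tag{2}$$

where $s_k=\min\{1,\|\xi_k\|/\|\eta_k\|\}$.

**Definition 1** *A retraction $R$ is equivariant if $\phi(R_x(\xi))=R_{\phi(x)}(\mathrm D\phi(x)[\xi])$ for every isometry $\phi$. It is globally invertible if every $R_x$ is injective on the whole of $T_x\mathcal M$.*

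If $R$ is rational and the local inverse of $R_x$ has a rational formula without poles on $R_x(T_x\mathcal M)$, then $R_x$ is injective by analytic continuation. Global invertibility is therefore necessary for such a formula to be valid at every step.

We use the following standard facts. For (F1)–(F3), see [6, Chapters V and VII].

**(F1)** Let $\mathfrak a\subset\mathfrak p$ be a maximal abelian subspace. All such subspaces are conjugate under $K^0$. The set $A=\exp_o(\mathfrak a)$ is a flat, totally geodesic torus $\mathfrak a/\Gamma$, and $\Gamma$ is called the *unit lattice*. We have $\mathfrak p=K^0\mathfrak a$ and $G=K^0\exp(\mathfrak a)K^0$. Hence $\mathcal M=K^0A$, and $K$ is generated by $K^0$ and $K\cap\exp\mathfrak a$. The gradient of a $K^0$-invariant function on $\mathfrak p$ or $\mathcal M$ is tangent to $\mathfrak a$ or $A$ at their points.

**(F2)** There is an orthogonal decomposition $\mathfrak p=\mathfrak a\oplus\bigoplus_{\lambda>0}\mathfrak p_\lambda$, where $\mathrm{ad}(t)^2=-\lambda(t)^2$ on $\mathfrak p_\lambda$ for $t\in\mathfrak a$. The roots $\lambda$ form a possibly nonreduced root system. Regarded as vectors, they satisfy

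$$\lambda(\Gamma)\subset\pi\mathbb Z,\qquad 2\pi\lambda/\|\lambda\|^2\in\Gamma. \tag{3}$$

For $E\in\mathfrak p_\lambda$, some element of $\mathfrak k$ induces the vector $\lambda(t)E$ at $t\in\mathfrak a$ and the vector $\sin(\lambda(t))E$ at $\exp_o(t)$, where $E$ is transported in parallel.

**(F3)** The Weyl group $W$ is generated by the reflections in the roots. It is induced by elements of $K^0$, preserves $\Gamma$, and satisfies $\mathfrak a^W=0$. Its irreducible summands correspond to the irreducible factors of the universal cover. Every $W$-invariant inner product on $\mathfrak a$ is obtained by rescaling the metric on these factors, which does not change $\exp$.

**(F4)** Every $W$-invariant polynomial on $\mathfrak a$ extends to a $K$-invariant polynomial on $\mathfrak p$. Every $W$-invariant trigonometric polynomial on $A$ extends to a $K$-invariant function on $\mathcal M$ whose $G$-translates span a finite-dimensional space. These are the two forms of the Chevalley restriction theorem; see [20].

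**(F5)** The functions with a finite-dimensional span of translates are exactly the polynomials on $\mathcal M$. Indeed, polynomials are dense in $C(\mathcal M)$, whose isotypic components are finite-dimensional. Thus, rationality does not depend on $V$, and $G$-equivariant maps from $\mathcal M$ to finite-dimensional representations are polynomial. The same holds for $G$-equivariant maps on $T\mathcal M$ that are polynomial on each fiber.

**(F6)** A smooth map on a nonsingular real algebraic set that agrees with a quotient of polynomials on a dense Zariski open set is rational in our sense [12, Proposition 2.1], [4, Section 3.2].

**Definition 2** *The space $\mathcal M$ is cubic if $\Gamma$ has a basis that $W$ permutes up to sign.*

By (F3), this means that after a rescaling we have $\Gamma=2\pi(\mathbb Ze_1+\dots+\mathbb Ze_r)$ for an orthonormal basis $e_1,\dots,e_r$. We call such a metric *normalized*. The compact symmetric spaces with such a lattice are the symmetric R-spaces [17].

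## 3 Rational retractions and their inverses

Let $\mathrm{Aut}(\Gamma,W)$ be the group of linear automorphisms of $\mathfrak a$ that preserve $\Gamma$ and normalize $W$. We begin with two lemmas.

**Lemma 1** *If $\mathcal M$ is cubic, then the normalized metric is unique, and $\mathrm{Aut}(\Gamma,W)$ preserves $\{\pm e_1,\dots,\pm e_r\}$. Every root has one of the forms $\pm e_i$, $\pm\frac12e_i$, and $\frac12(\pm e_i\pm e_j)$.*

**Proof** A reflection that preserves $\mathbb Z^r$ is a sign change or a signed transposition. In the first case, it is trivial modulo 2, and the primitive vectors on its root line have squared length 1. In the second case, it is nontrivial modulo 2, and the squared length is 2. The pair $(\Gamma,W)$ therefore determines the scale on each irreducible summand. Consequently, $\mathrm{Aut}(\Gamma,W)$ preserves the normalized inner product and the shortest lattice vectors. Each root is a multiple of $e_i$ or $e_i\pm e_j$, and (3) leaves only the stated multiples. □

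**Lemma 2** *Let $\{\pm e_1,\dots,\pm e_m\}\subset\frac1{2\pi}\Gamma$ span $\mathfrak a$ and be invariant under $\mathrm{Aut}(\Gamma,W)$. Let $\langle\cdot,\cdot\rangle$ be the inner product for which $\sum_j\langle e_j,t\rangle e_j=t$. Then there is a rational equivariant retraction satisfying*

$$R_o(t)=\exp_o\Big(\sum_{j=1}^m2\arctan\frac{\langle e_j,t\rangle}{2}\;e_j\Big),\qquad t\in\mathfrak a. \tag{4}$$

**Proof** The inner product is $W$-invariant, and we use the corresponding rescaled metric. Define $\varphi$ by $\varphi(u^2)=\int_0^u2\arctan(s/2)\,\mathrm ds$. This function is holomorphic near $[0,\infty)$. By (F4), the coefficients of $q_t(z)=\prod_j(z-\langle e_j,t\rangle^2)$ extend to invariant polynomials on $\mathfrak p$. Put

$$h(\xi)=\frac1{2\pi\mathrm i}\oint\varphi(z)\frac{q_\xi'(z)}{q_\xi(z)}\,\mathrm dz,$$

where the contour surrounds the roots of $q_\xi$. Then $h$ is real analytic and $K$-invariant, and $h(t)=\sum_j\varphi(\langle e_j,t\rangle^2)$ on $\mathfrak a$. By (F1), the map $R_o=\exp_o\circ\nabla h$ satisfies (4), and $\nabla h(\xi)=\xi+O(\|\xi\|^3)$. Translation by $G$ gives an analytic retraction $R$.

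Consider an isometry of the original metric that fixes $o$. After composition with an element of $K^0$, it preserves $\mathfrak a$ and acts there as an element of $\mathrm{Aut}(\Gamma,W)$. It then preserves $h$ and the rescaled norm on $\mathfrak a$. As it normalizes $K^0$, it preserves both on $\mathfrak p$. Hence $R$ is equivariant.

To prove rationality, let $\hat\xi$ be the operator on $V$ induced by $\xi\in\mathfrak p$. Decompose $o=\sum_\mu o_\mu$ in $V\otimes\mathbb C$ into nonzero vectors of distinct weights, so that $\hat t\,o_\mu=\mathrm i\mu(t)o_\mu$ for $t\in\mathfrak a$. The group $W$ permutes these weights, and $\mu(e_j)\in\mathbb Z$ because $2\pi e_j\in\Gamma$. Equation (4) becomes

$$R_o(t)=\sum_\mu\Phi_\mu(t)\,o_\mu,\qquad \Phi_\mu(t)=\prod_j\Big(\frac{2+\mathrm i\langle e_j,t\rangle}{2-\mathrm i\langle e_j,t\rangle}\Big)^{\mu(e_j)}.$$

For generic $t$, let $\sum_lc_l(t)z^l$ be the Lagrange polynomial with the value $\Phi_\mu(t)$ at $z=\mathrm i\mu(t)$. Its coefficients are $W$-invariant quotients of polynomials, and hence quotients of invariant polynomials. Extending them by (F4), we obtain

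$$R_o(\xi)=\sum_lc_l(\xi)\,\hat\xi^{\,l}o$$

for generic $\xi\in\mathfrak p$. By (F5), the numerators, the denominators, and $\hat\xi$ extend to polynomial maps on $T\mathcal M$. Since $R$ is analytic, (F6) shows that it is rational. □

**Theorem 1** *Every symmetric space of compact type has a rational equivariant retraction.*

**Proof** Apply Lemma 2 to the primitive vectors of $\frac1{2\pi}\Gamma$ on the root lines. □

The inverse orthographic retraction $\mathrm{Proj}_{T_x\mathcal M}(y-x)$ is a polynomial in $(x,y)$. Together with Theorem 1, it supplies both geometric operations in (2) as everywhere defined rational maps. In the cubic case, a single retraction is enough.

**Theorem 2** *Let $\mathcal M$ be cubic, with the normalized metric, and let $R$ be given by (4) for the basis $e_1,\dots,e_r$. There is a polynomial $N$ on $\mathcal M\times\mathcal M$ with $N(x,y)=N(y,x)$ such that $R_x$ is a diffeomorphism from $T_x\mathcal M$ onto $\{y:N(x,y)\ne0\}$, and*

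$$R_x^{-1}(y)=\frac{2\,\nabla_xN(x,y)}{N(x,y)}. \tag{5}$$

**Proof** Lemma 2 applies because of Lemma 1. By (F4) and (F5), there is a $K$-invariant polynomial $N_0$ with

$$N_0\Big(\exp_o\sum_i\theta_ie_i\Big)=\prod_i\cos^2\frac{\theta_i}2.$$

Set $N(go,y)=N_0(g^{-1}y)$ for $g\in G$. This is a polynomial by (F5). For points of $A$ with coordinates $a$ and $\theta$, it equals $\prod_i\cos^2((\theta_i-a_i)/2)$. Any pair of points can be moved into $A$, so $N$ is symmetric.

For $y\in A$, apply (F1) with base point $y$. It shows that $\nabla_xN(x,y)$ is tangent to $A$ for $x\in A$. At $x=o$, the right-hand side of (5) is therefore $\sum_i2\tan(\theta_i/2)e_i$. It is a left inverse of $R_o$ on $\mathfrak a$, and hence on $\mathfrak p$ by equivariance. Finally, the image of $R_o$ is $K^0\exp_o((-\pi,\pi)^r)=\{N_0\ne0\}$. □

**Remark 1** The cut locus of a compact symmetric space is swept out by that of a maximal flat [18]. Thus, (5) is defined exactly off the cut locus of $x$, as is the Riemannian logarithm.

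## 4 Classification

We now show that no other space has a rational, equivariant, globally invertible retraction.

### 4.1 An obstruction to injectivity

The following lemma does not involve symmetric spaces.

**Lemma 3** *Let $F\subset V$ be a compact connected smooth semialgebraic manifold without boundary, of dimension $d\ge1$. Let $\psi:\mathbb R^d\to F$ be rational and injective. Then $H_1(F)$ has a basis that is permuted by every linear automorphism of $V$ preserving both $F$ and $\psi(\mathbb R^d)$.*

**Proof** The case $d=1$ is trivial, so let $d\ge2$. The intersection pairing makes $H_1(F)$ dual to $H_{d-1}(F)$, and it suffices to find such a basis of the latter.

*Step 1: the omitted set.* By invariance of domain, $U=\psi(\mathbb R^d)$ is open and $\psi$ is a homeomorphism onto $U$. The set $Z=F\setminus U$ is compact and semialgebraic, and $F/Z$ is a $d$-sphere. Hence $H_{d-1}(F,Z)=0$, and $H_d(F)\to H_d(F,Z)$ is an isomorphism. The exact sequence of the pair shows that inclusion induces an isomorphism

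$$H_{d-1}(Z)\cong H_{d-1}(F). \tag{6}$$

*Step 2: compactification.* By Hironaka's elimination of indeterminacy [7], finitely many blowups of $\mathbb P^d$ along smooth real centers turn $\psi$ into a morphism to projective space. The centers lie over the indeterminacy locus, so their real points lie over the hyperplane at infinity. Let $Y$ be the real locus of the resulting variety. It is a closed connected manifold that contains $\mathbb R^d$ as a dense open subset. Put $D=Y\setminus\mathbb R^d$. As $F$ is compact, $\psi$ extends to a smooth map $\bar\psi:Y\to F$.

We have $\bar\psi(D)\subset Z$. Otherwise, there would be points $t_k\in\mathbb R^d$ converging to a point of $D$ with $\psi(t_k)$ converging in $U$, contrary to the continuity of $\psi^{-1}$. A regular value in $U$ thus has exactly one preimage, and $\bar\psi$ has degree one modulo 2. It follows that $\bar\psi$ is surjective and, by Poincaré duality, surjective on homology. In particular, $Z=\bar\psi(D)$ has dimension at most $d-1$.

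*Step 3: elementary classes.* Let $X$ be a compact semialgebraic subset of a real projective variety. Call a class in $H_{d-1}(X)$ *elementary* if it is nonzero and equals $u_*[B]$, where

- $B$ is a connected component of the real locus of a smooth projective real variety of dimension $d-1$, and
- $u:B\to X$ is the restriction of an algebraic map defined on a Zariski neighborhood of $B$.

For such a class, $\dim u(B)=d-1$.

Elementary classes have the following lifting property. Let $\nu$ be a projective morphism onto the ambient variety that is an isomorphism outside a subset of the target of dimension at most $d-2$. Then $\nu^{-1}\circ u$ is generically defined, and it becomes a morphism $u'$ after blowups of the source along smooth centers. These blowups replace $B$ by a connected manifold $B'$ that maps to $B$ with degree one modulo 2. Hence

$$u_*[B]=\nu_*u'_*[B'],\qquad u'(B')\subset\nu^{-1}(X). \tag{7}$$

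*Step 4: the elementary classes span $H_{d-1}(Z)$.* We first show, by induction on the blowups in Step 2, that the elementary classes of $D$ span $H_{d-1}(Y)$. For real projective space, this group is generated by the hyperplane at infinity.

Let $\nu:Y'\to Y$ be the next blowup, with real center $C\subset D$ of codimension at least two, and put $E=\nu^{-1}(C)$. Take $\zeta\in H_{d-1}(Y')$. By the induction hypothesis and (7), we can subtract elementary classes of $\nu^{-1}(D)$ so that $\nu_*\zeta=0$. Since $H_{d-1}(Y',E)\cong H_{d-1}(Y,C)$, the remaining class comes from $H_{d-1}(E)$. That group is spanned by the connected components of $E$, which give elementary classes of $\nu^{-1}(D)$. This completes the induction.

Now apply $\bar\psi_*$. It is surjective and sends each elementary class of $D$ to zero or to an elementary class of $Z$. The assertion follows from (6).

*Step 5: the elementary classes of $Z$ are linearly independent.* Let $\mathbf Z$ be the projective Zariski closure of $Z$, and let $\nu:\mathbf Z'\to\mathbf Z$ be a resolution of singularities. Since $\dim\mathbf Z\le d-1$, the map $H_{d-1}(Z)\to H_{d-1}(\mathbf Z(\mathbb R))$ is injective.

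Let $B_1,\dots,B_m$ be the $(d-1)$-dimensional connected components of $\mathbf Z'(\mathbb R)$. At a general point of $\nu(B_i)$, the local homology class of $\nu_*[B_j]$ is nonzero exactly when $j=i$. The classes $\nu_*[B_i]$ are therefore independent. In (7), the connected manifold $B'$ is mapped into a single $B_i$, so that $u'_*[B']$ is $0$ or $[B_i]$. Thus, every elementary class of $Z$ is one of the $\nu_*[B_i]$.

By Steps 4 and 5, the elementary classes form a basis of $H_{d-1}(Z)$. A linear automorphism that preserves $F$ and $U$ also preserves $Z$, and it maps elementary classes to elementary classes. The lemma follows from (6). □

### 4.2 From permutations modulo 2 to a cubic lattice

For a torus with lattice $\Lambda$, we have $H_1=\Lambda/2\Lambda$. The next lemma converts the conclusion of Lemma 3 into a statement about the lattice itself.

**Lemma 4** *Let $W$ be a finite group generated by reflections of a Euclidean space $\mathfrak a$, with $\mathfrak a^W=0$, and let $\Gamma$ be a $W$-invariant lattice of full rank. Suppose that, for every subgroup $S\subset W$, the space $\Gamma^S/2\Gamma^S$ has a basis permuted by the normalizer of $S$. Then $\Gamma$ has a basis that $W$ permutes up to sign.*

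**Proof** If $w\in W$ is trivial on $\Gamma/2\Gamma$, then $w^2$ is trivial modulo 4, and $w^2=1$ by Minkowski's lemma. Moreover, the projections $(1\pm w)/2$ preserve $\Gamma$. Such elements thus form an elementary abelian 2-group. Let $J$ be the subgroup generated by those that are reflections or products of two reflections. It is normal in $W$, and there is an orthogonal decomposition

$$\Gamma=\bigoplus_\chi\Gamma_\chi$$

according to the characters $\chi:J\to\{\pm1\}$. The group $W$ permutes the summands.

We first show that $\Gamma_1=\Gamma^J$ is zero. Suppose that its rank is $d>0$. Its span $\mathfrak a_1$ is $W$-invariant, so every root line lies in $\mathfrak a_1$ or is orthogonal to it. Let $\mathcal R$ be the set of reflections whose root lines lie in $\mathfrak a_1$. These lines span $\mathfrak a_1$, because $\mathfrak a^W=0$.

By hypothesis, $W$ permutes a basis of $\Gamma_1/2\Gamma_1$. For $s\in\mathcal R$, the operator $s-1$ has rank at most one modulo 2, so $s$ induces the identity or a transposition. Also, $s$ acts trivially on the other summands. If $s$ induced the identity, it would belong to $J$. If two different elements $s,s'\in\mathcal R$ induced the same transposition, then $ss'$ would belong to $J$. Both are impossible, as $J$ acts trivially on $\mathfrak a_1$.

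We can therefore identify $\mathcal R$ with the edges of a graph on $d$ vertices. Choose a spanning forest, which has fewer than $d$ edges. Every transposition in the graph is conjugate to an edge of the forest under the group generated by the forest. Distinct reflections give distinct transpositions, so the same conjugations hold in $W$. All root lines in $\mathfrak a_1$ then lie in the span of fewer than $d$ lines, a contradiction.

Next, let $\chi\ne1$ and $\Gamma_\chi\ne0$. Some generator $w$ of $J$ has $\chi(w)=-1$, and hence $\Gamma_\chi$ has rank one or two. It suffices to find a basis of $\Gamma_\chi$ that the stabilizer $W_\chi$ permutes up to sign, since this basis can be transported along the $W$-orbit of $\chi$. In rank one, a generator will do.

In rank two, $w=ss'$ for two reflections whose root lines are orthogonal and span the plane of $\Gamma_\chi$. The reflection $s$ is not scalar on this plane, so $s\notin J$. As $s$ acts trivially on the other summands, it is nontrivial on $\Gamma_\chi/2\Gamma_\chi$.

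Let $a$ and $a'$ be primitive lattice vectors on the two root lines, and put $\Lambda=\mathbb Za+\mathbb Za'$. The identity $2v=(v-sv)+(v-s'v)$ gives $\Lambda\subset\Gamma_\chi\subset\frac12\Lambda$. Neither $a/2$ nor $a'/2$ belongs to $\Gamma_\chi$, and $\Gamma_\chi\ne\Lambda$ because $s$ is nontrivial modulo 2. Thus, $(a\pm a')/2$ is a basis of $\Gamma_\chi$.

Because $\Gamma_1=0$, we have $\Gamma_\chi=\Gamma^{\ker\chi}$. By hypothesis, $W_\chi$ permutes a basis of $\Gamma_\chi/2\Gamma_\chi$. This basis must consist of the two classes exchanged by $s$, whose union is $\Gamma_\chi\setminus\Lambda$. The shortest vectors in that union are $(\pm a\pm a')/2$, and so $W_\chi$ permutes them. □

### 4.3 The classification theorem

Write $\mathfrak a=\mathfrak a'\oplus\mathfrak a''$, where $\mathfrak a'$ is spanned by the reduced irreducible components of the root system and $\mathfrak a''$ by the nonreduced ones.

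**Lemma 5** *We have $\Gamma=(\Gamma\cap\mathfrak a')\oplus(\Gamma\cap\mathfrak a'')$, and the second summand has a basis permuted up to sign by $W$. Every equivariant retraction satisfies $R_o(\mathfrak a')\subset\exp_o(\mathfrak a')$.*

**Proof** After rescaling, a nonreduced component consists of $\pm e_i$, $\pm\frac12e_i$, and $\frac12(\pm e_i\pm e_j)$ for an orthonormal family $(e_i)$. By (3), the projection of $\Gamma$ onto its span is contained in $2\pi\sum_i\mathbb Ze_i$, and this lattice is contained in $\Gamma$. The first assertion follows.

Let $\lambda$ be a root in a reduced component. It belongs to a system of simple roots. Hence there is $t\in\mathfrak a$ such that $\lambda(t)=\pi$ and every root takes a value in $\pi\mathbb Z$ at $t$. Put $a=\exp t\in G$. Then $\mathrm{Ad}(a)$ preserves $\mathfrak k$ and $\mathfrak p$, fixes $\mathfrak a$, and acts on each $\mathfrak p_{\lambda'}$ by the sign $\cos\lambda'(t)$. By (F1), $a$ normalizes $K$. Therefore, $gK\mapsto aga^{-1}K$ is an isometry fixing $o$. Its differential fixes $\mathfrak a$, preserves all root spaces, and equals $-1$ on $\mathfrak p_\lambda$.

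Consider these isometries together with the connected isotropy groups of the nonreduced factors. Their common fixed space in $\mathfrak p$ is $\mathfrak a'$, so the component through $o$ of their common fixed set in $\mathcal M$ is $\exp_o(\mathfrak a')$. By equivariance, the connected set $R_o(\mathfrak a')$ lies in this component. □

**Theorem 3** *For a symmetric space $\mathcal M$ of compact type, the following are equivalent.*

1. *There is a rational, equivariant, globally invertible retraction on $\mathcal M$.*
2. *There is such a retraction whose inverse is also rational and is defined at $(R_x(\xi),x)$ for every $(x,\xi)\in T\mathcal M$.*
3. *The space $\mathcal M$ is cubic.*

**Proof** Theorem 2 shows that statement 3 implies statement 2, which implies statement 1.

Let $R$ be as in statement 1. Put $\Gamma'=\Gamma\cap\mathfrak a'$, and let $W'$ be the Weyl group of the reduced components. By Lemma 5, $R_o$ restricts to a $W'$-equivariant map from $\mathfrak a'$ to the torus $\mathfrak a'/\Gamma'$.

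Let $S\subset W'$ be a subgroup with $\mathfrak b=(\mathfrak a')^S\ne0$. The connected set $R_o(\mathfrak b)$ contains $o$ and is fixed by $S$. It therefore lies in the subtorus

$$F=\exp_o(\mathfrak b)\cong\mathfrak b/(\Gamma')^S.$$

This torus is semialgebraic, being parametrized by trigonometric polynomials, and it has the same dimension as $\mathfrak b$. The map $R_o:\mathfrak b\to F$ is rational and injective. Each element of the normalizer of $S$ is induced by an element of $K^0$, which acts linearly on $V$ and preserves both $F$ and $R_o(\mathfrak b)$. By Lemma 3, the normalizer permutes a basis of

$$H_1(F)=(\Gamma')^S/2(\Gamma')^S.$$

Lemma 4 now gives a basis of $\Gamma'$ that $W'$ permutes up to sign. Together with Lemma 5, this proves statement 3. □

## 5 Consequences for inverse retractions

### 5.1 RCG with inverse retraction on cubic spaces

Let $\mathcal M$ be cubic, with the normalized metric, and let $R$ be the retraction of Theorem 2. For a tangent vector $\xi$ that $G$ carries to $\sum_it_ie_i$, put $\|\xi\|_\infty=\max_i|t_i|$. This is the analogue of the spectral norm, and $\|\xi\|_\infty\le\|\xi\|$. Conditioning results for specific Stiefel retractions can be found in [10].

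**Proposition 1** *Let $\xi\in T_x\mathcal M$ and $\alpha>0$ be arbitrary, and put $y=R_x(\alpha\xi)$.*

1. *The vector $\eta=-\alpha^{-1}R_y^{-1}(x)$ is the parallel transport of $\xi$ along the retraction curve from $x$ to $y$.*
2. *We have $\|\eta-\mathrm DR_x(\alpha\xi)[\xi]\|\le\frac14\alpha\|\xi\|_\infty\|\xi\|$.*
3. *The derivative of $R_x^{-1}(y)$ in $y$ and its covariant derivative in $x$ both have operator norm $1+\frac14\alpha^2\|\xi\|_\infty^2$.*

**Proof** We may assume that $x=o$ and $\alpha\xi=t=\sum_it_ie_i$. Then $y\in A$ has the coordinates $\theta_i=2\arctan(t_i/2)$. The translations of $A$ are induced by $G$ and preserve the parallel frame $(e_i)$. In this frame, $R_y(-t)=x$, which proves statement 1.

The $i$th component of $\eta-\mathrm DR_x(\alpha\xi)[\xi]$ is $\alpha^{-1}t_i\cdot t_i^2/(4+t_i^2)$. Statement 2 follows from $t_i^2/(4+t_i^2)\le|t_i|/4$.

For statement 3, continuity allows us to take $t$ generic. Put $c_i=\cos(\theta_i/2)=(1+t_i^2/4)^{-1/2}$. By (4), (F2), and equivariance, $\mathrm DR_o(t)$ is diagonal after parallel transport. It multiplies $e_i$ by $c_i^2$ and $\mathfrak p_\lambda$ by $\sin(\lambda(\theta))/\lambda(t)$. For the three kinds of roots in Lemma 1, this ratio equals $c_i^2$, $c_i$, and $c_ic_j$, respectively. The inverse therefore has norm $\max_ic_i^{-2}$.

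For the derivative in the base point, exchange the roles of the two points and consider the vector field $L(z)=R_z^{-1}(o)$. On $A$, it equals $-\sum_it_ie_i$, so $\nabla_{e_i}L=-c_i^{-2}e_i$. It commutes with each Killing field $X$ of (F2), and hence $\nabla_XL=\nabla_LX$. This gives the eigenvalue $-\lambda(t)\cot\lambda(\theta)$ on $\mathfrak p_\lambda$. Its modulus is at most $|\lambda(t)/\sin\lambda(\theta)|\le\max_ic_i^{-2}$, and statement 3 follows. □

With $R^{\rm fw}=R^{\rm bw}=R$, the vector $\eta_k$ in (2) is thus defined for every trial step, and $s_k=1$. Moreover, Assumption 4 of [22], namely

$$\|\eta_k-\mathrm DR_{x_k}(\alpha_k\xi_k)[\xi_k]\|\le C(\alpha_k+\alpha_k^2)\|\xi_k\|^2,$$

holds with $C=1/4$, wherever the iterates lie and whatever the dimension. The other hypotheses of [22], including the existence of the Wolfe steps, are not addressed here.

### 5.2 Lie groups and Grassmann manifolds

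For groups, equivariance under conjugation is enough.

**Corollary 1** *Let $H$ be a compact connected semisimple Lie group with Lie algebra $\mathfrak h$. There is an injective rational map $\mathfrak h\to H$ that commutes with conjugation and sends $0$ to the identity if and only if $H$ is a direct product of groups $\mathrm{SO}(n)$, $n\ge3$, and $\mathrm{Sp}(n)$, $n\ge1$.*

**Proof** The Cayley transform proves sufficiency. Conversely, such a map sends the Lie algebra of a maximal torus into the centralizer of the torus, which is the torus itself. This replaces Lemma 5, and the proof of Theorem 3 shows that $H$ is cubic.

The root datum of $H$ splits according to the $W$-orbits of the lines $\mathbb Re_i$. In each block, the reflections are sign changes and signed transpositions that connect all indices and have no common fixed vector. They therefore generate a Weyl group of type $B_r$ or $D_r$. By integrality, the coroots of the signed transpositions are $\pm e_i\pm e_j$. Those of the sign changes, if there are any, are all $\pm2e_i$ or all $\pm e_i$. These are the root data of $\mathrm{SO}(2r)$, $\mathrm{SO}(2r+1)$, and $\mathrm{Sp}(r)$. □

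In particular, there is no such map for $\mathrm{SU}(n)$ and $\mathrm{PU}(n)$ with $n\ge3$, for $\mathrm{Spin}(n)$ with $n\ge6$, or for any exceptional group.

The real Grassmann manifolds of compact type are cubic. In terms of orthonormal bases $X$ and $Y$, Theorem 2 gives $N=\det(X^\top Y)^2$ and the familiar pair

$$R_X(\xi)=\mathrm{span}(X+\xi),\qquad R_X^{-1}(Y)=Y(X^\top Y)^{-1}-X.$$

The manifold of *oriented* $k$-planes in $\mathbb R^n$, with $3\le k\le n/2$, is locally isometric to the unoriented one but is not cubic. It is irreducible, and its lattice is proportional to $\{z\in\mathbb Z^k:\sum_iz_i\text{ is even}\}$, which has $2k(k-1)>2k$ shortest vectors. The existence of these retractions thus cannot be decided from the local geometry.

### 5.3 The role of the hypotheses

On $\mathrm{SU}(n)$, any two of the three properties can be achieved.

- *Rational and equivariant:* use Theorem 1.
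- *Equivariant and globally invertible:* use $\exp_x\big(\xi/\sqrt{1+\|\xi\|^2/\delta^2}\big)$, with $\delta$ below the injectivity radius.
- *Rational and globally invertible:* the fibration $\mathrm{SU}(n)\to S^{2n-1}$ has a rational section off one point, given by a complex Householder matrix whose last column is divided by the determinant. Stereographic projection and induction on $n$ give an injective rational chart. Normalize it at the identity and translate it on the left.

One may also allow poles away from the origin and require instead that the inverse be rational. For irreducible spaces, the theory of Cayley groups then gives almost the same answer.

**Proposition 2** *Let $\mathcal M$ be irreducible. Suppose that it has an equivariant retraction for which $R_o$ is rational near $0$ and its local inverse is rational near $o$. Then either $\mathcal M$ is cubic, or $(\Gamma,W)$ is the lattice and Weyl group of $\mathrm{PU}(n)$ for some $n\ge5$ prime to 6.*

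**Proof** By Lemma 5, we may assume that the root system is reduced. Then $R_o$ induces a real birational map from $\mathfrak a$ to $A$. It commutes with $W$ and, by the geodesic symmetry, with $-1$.

By (3), $A$ and $W$ are the maximal torus and Weyl group of a compact simple Lie group. A $W$-equivariant birational map of this kind makes that group a Cayley group over $\mathbb R$ [5, 15]. By [5, Theorem 1.4], the group must be $\mathrm{SO}(n)$, $\mathrm{Sp}(n)$, $\mathrm{SU}(3)$, $G_2$, or $\mathrm{PU}(n)$ with $n$ odd. The first two families are cubic.

Iskovskikh [8] proved that the action of $S_3\times\{\pm1\}$ on the two-dimensional torus with hexagonal lattice is not birationally equivalent to its action on the Lie algebra. This excludes $\mathrm{SU}(3)$, $G_2$, and $\mathrm{PU}(3)$. It also excludes $\mathrm{PU}(3m)$: restrict the map and its inverse, which have no poles at the base points, to the fixed sets of $S_m\times S_m\times S_m$. □

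## 6 Conclusions

Every symmetric space of compact type has a rational equivariant retraction, but one that is also globally invertible exists only when the unit lattice is cubic. In that case, a single retraction can be used in both directions of the Zhu–Sato scheme, without scaling, and its inverse has a condition number independent of the dimension. Otherwise, one of the three properties must be given up, or two different retractions must be used as in [22].

Several questions remain open. The classification does not cover symmetric spaces with a local Euclidean factor, such as $\mathrm U(n)$, because Lemma 4 needs $\mathfrak a^W=0$. It also does not cover nonsymmetric homogeneous spaces, including most Stiefel manifolds, although Lemma 3 applies to them. We have not decided whether the exceptional cases in Proposition 2 occur. Finally, Proposition 1 concerns the conditioning of the inverse retraction, and a rounding error analysis of the full CG iteration remains to be done.
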